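# Universal sliding mode learning control: asymptotically optimal total cost for unknown nonlinear plants in normal form with time-varying disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schemes that combine integral sliding modes with adaptive dynamic programming cancel the disturbance and optimize only the nominal part of the input. This paper constructs one randomized controller that optimizes the cost of the whole input. The plant is in normal form, with a known linear part and a known input direction. Its drift, input matrix and bounded unmeasured internal dynamics are unknown and time-varying, and satisfy boundedness and Lipschitz conditions with unknown constants. The error state is measured exactly and the input is unconstrained.

The controller keeps the error in a prescribed envelope at all times. For every fixed disturbance history, its long-run average cost is almost surely at most that of the best sampled-data controller designed with full knowledge of the plant and of the statistics of that history. The competitor may have any sampling rate and memory, and is evaluated at the worst initial internal state.

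For time-invariant plants without internal dynamics and with stationary matched disturbances, the controller attains the optimum over all nonanticipative inputs. If the time dependence has zero entropy and the internal dynamics contract, it attains the optimum of a planner who knows the future. No deterministic controller meets the guarantee for fixed histories, even within a constant factor. The results are asymptotic, and no convergence rate is claimed.

## 1. Introduction

Flight control of a fixed-wing unmanned aerial vehicle (UAV) must tolerate disturbances that depend on both state and time and have no known bounds. It should also use little energy. Zhang, Zhang and Dong [1] pursue both goals by splitting the input. An adaptive-gain sliding mode term cancels the disturbances. Adaptive dynamic programming (ADP) then optimizes the remaining dynamics, without an initial stabilizing policy. They adopt this architecture, used earlier in [2], because ADP does not handle the time-varying optimal control problem directly.

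The index optimized in this way does not charge for the sliding mode term, and the omitted cost can dominate. Section 4 gives a scalar example in which cancelling a sinusoid of frequency $\omega$ costs at least $1+\omega^2$ times the optimum. The question behind [1] therefore remains. Can one controller be robust to unknown state- and time-dependent disturbances and also be optimal for the input actually applied?

Adaptive and online control give partial answers, with the following restrictions.

- Regret bounds for nonlinear plants compare with a finite pool or a parametric family of policies [3–5]. For unknown plants, the competitor must forget its initial state [3, 5]. Other results compare with a disturbance-cancelling oracle [6], or optimize the tracking error alone under stochastic noise [7].
- Competitive control compares with the unrestricted optimum, but its exact solutions concern known linear plants and lose a constant factor [8, 9]. For unknown time-varying linear plants, regret against policies that are given the disturbance can be linear in time [10].
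- Universal reinforcement learning reaches the true optimum for finite partially observed models [11], and for countable classes of environments in which mistakes can be repaired [12]. These results do not cover a continuum of nonlinear plants with a hard state constraint.

This paper answers the question affirmatively, for long-run average cost, under Assumptions 1 and 2 below. The contributions are the following.

1. One controller keeps every admissible plant in a prescribed envelope. It asymptotically matches every sampled-data controller that respects the envelope and knows the plant and the disturbance statistics (Theorem 1). The competitor is evaluated at the worst initial internal state. It need not be continuous, contractive or of bounded memory, and the disturbance need not be random. No model of the uncertain terms, disturbance bound, excitation condition or initial stabilizing policy is used.
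2. For time-invariant plants without internal dynamics and with stationary matched disturbances, the attained cost is the exact stochastic optimum (Theorem 2). For zero-entropy time dependence and contracting internal dynamics, it is the optimum with the whole future known (Theorem 3). This includes quasi-periodic disturbances such as those simulated in [1].
3. Randomization is necessary for the guarantee on fixed disturbance histories, already for scalar plants (Theorem 4).

Several tools are borrowed: integral sliding manifolds [13], funnel and barrier gains [14, 15], search through a dense set of controllers [16], and bandit learning over long blocks [17, 18]. Approximate resets appear in [11], and optimality for individual sequences comes from universal prediction [19].

Two facts remove the restrictions on the competitor. First, the sliding mode layer resets the error to any accuracy, with a duration and a cost bound that do not depend on the accuracy. Second, given such resets, one countable library approximates all Borel controllers for all plants.

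Section 2 formulates the problem. Section 3 contains the design and the proofs, Section 4 gives two examples, and Section 5 concludes.

## 2. Problem formulation

### 2.1. Fixed-wing UAV model

The attitude and airspeed errors of [1] satisfy

$$
\begin{aligned}
\dot e_\Theta&=z_\Theta,\\
\dot z_\Theta&=\dot R_\Theta\boldsymbol\omega+R_\Theta \mathbf I^{-1}(\mathbf M+\Delta d_m-\boldsymbol\omega\times \mathbf I\boldsymbol\omega)+\Delta\dot d_u-\ddot\Theta_d,\\
\dot e_V&=(T_x\cos\alpha\cos\beta-D)/m-g_v-\dot V_d+\Delta_V .
\end{aligned}\tag{1}
$$

The inputs are the moment $\mathbf M$ and the thrust $T_x$. The commands are $\Theta_d,V_d$, and the disturbances are $\Delta d_m,\Delta d_u,\Delta_V$. The remaining symbols are the kinematic matrix $R_\Theta$, angular rate $\boldsymbol\omega$, inertia $\mathbf I$, mass $m$, drag $D$, gravity term $g_v$, angle of attack $\alpha$ and sideslip angle $\beta$.

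### 2.2. Control-oriented model

We study the more general system

$$
\dot\eta=A\eta+Bs,\qquad
\dot s=F(t,x,\zeta)+G(t,x,\zeta)u,\qquad
\dot\zeta=Z(t,x,\zeta).\tag{2}
$$

The vectors $s$ and $u$ have the same dimension. The error $x=(\eta,s)$ and a command $r(t)$ are measured. The internal state $\zeta$ is unmeasured and its dimension is unknown. Any of $\eta,\zeta,r$ may be absent.

Let $|\cdot|$ be the Euclidean or induced norm, and put $\|x\|=\max\{|\eta|,|s|\}$. The *envelope* is $\{\|x\|<b\}$, where $b>0$ is prescribed. The cost is

$$
J_T=\int_0^T\big(q(x)+u^\top Ru\big)\,dt,\tag{3}
$$

where $q\ge0$ is locally Lipschitz and $R$ is positive definite. Both are known. A controller that reaches $\|x\|=b$ by time $T$ is assigned $J_T=\infty$.

**Assumption 1.** The pair $(A,B)$ is known and controllable. For some $\lambda>0$, $\eta^\top A\eta\le-\lambda|\eta|^2$ and $|B|\le\lambda$.

**Assumption 2.** There are a known locally Lipschitz matrix $N(r,x)$, an unknown constant $\Lambda\ge1$ and an unknown compact set $\mathcal Z$ with the following properties.

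(a) $F,G,Z,r$ are bounded by $\Lambda$. The maps $F,Z$ are measurable in $t$ and $\Lambda$-Lipschitz in $(x,\zeta)$. The maps $G,r$ are $\Lambda$-Lipschitz in all their arguments.

(b) $v^\top G(t,x,\zeta)N(r(t),x)v\ge|v|^2/\Lambda$ for all $v$ and $t$, whenever $\|x\|\le b$ and $\zeta\in\mathcal Z$.

(c) From every initial time, $\mathcal Z$ is forward invariant for the $\zeta$-equation driven by any continuous $x(\cdot)$ with $\|x\|\le b$.

Only the values of $F,G,Z$ near $\{\|x\|\le b\}\times\mathcal Z$ matter. They can be modified elsewhere, so (a) places no restriction on growth in the state.

**Remark 1.** For (1), take $\eta=\lambda e_\Theta$, $s=(z_\Theta+\lambda e_\Theta,e_V)$, $u=(\mathbf M,T_x)$, $r=\Theta_d$ and $N=\operatorname{diag}(R_\Theta^\top,1)$. Then Assumption 1 holds, and

$$GN=\operatorname{diag}\big(R_\Theta \mathbf I^{-1}R_\Theta^\top,\ \cos\alpha\cos\beta/m\big).$$

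The envelope excludes the pitch singularity if the pitch command satisfies $\sup|\theta_d|+b/\lambda<\pi/2$. The commands, their first two derivatives, the disturbances and $\Delta\dot d_u$ must be bounded.

The quantities $\alpha,\beta,D$ may be treated as given bounded Lipschitz signals. Alternatively, the lateral and vertical body velocities may be taken as $\zeta$, with Lipschitz aerodynamic forces, provided (c) holds. In either case we assume that $\cos\alpha\cos\beta$ has a positive lower bound. As in [1], $z_\Theta$ is taken to be available for feedback.

*Control objective.* Using only $A,B,N,b,q,R$ and the measurements, keep $x$ in the envelope and attain the least long-run average of (3) available to a designer who knows the plant and its disturbance statistics.

### 2.3. Preliminaries

Call $\varphi=(F,G,Z,r)$ an *environment*. It describes both the plant and its disturbance history. Let $\varphi_t$ be its shift by $t$ in time.

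For fixed $\Lambda$ and $\mathcal Z$, let $\mathcal E$ be the set of environments satisfying Assumption 2, identified when they agree for almost every $t$. Convergence in $\mathcal E$ means convergence of $\int_0^t\varphi(t',x,\zeta)\,dt'$ for each $(t,x,\zeta)$, as in [20].

**Proposition 1.**

(a) $\mathcal E$ is compact and metrizable, and $(t,\varphi)\mapsto\varphi_t$ is continuous.

(b) If environments and initial states converge, and inputs converge weakly in $L^2(0,H)$, then the solutions of (2) converge uniformly on $[0,H]$.

(c) Suppose a feedback $k(t,r,x)$ is uniformly bounded and Lipschitz on tubes of fixed width around a family of its closed-loop trajectories on $[0,H]$. As the sampling period tends to zero, the states and inputs of its sample-and-hold implementation converge uniformly over the family.

*Proof.* For (a), apply weak-* compactness in $L^\infty$ at a countable dense set of points $(x,\zeta)$, and the Arzelà–Ascoli theorem to $G$ and $r$. The bounds and inequalities in Assumption 2(a,b) pass to the limit. Invariance of $\mathcal Z$ passes to the limit by the argument for (b). The defining integrals are uniformly Lipschitz in $t$ and locally uniformly Lipschitz in $(x,\zeta)$. This gives metrizability and continuity of the shift.

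For (b), the solutions are equicontinuous. Along a uniformly convergent subsequence, $G$ evaluated on the solutions converges uniformly. The integrals of $F$ and $Z$ also converge, as one sees by approximating the limit path by step functions. The limit therefore solves (2), and that solution is unique by Gronwall's inequality.

For (c), sampling with period $h$ perturbs the closed-loop vector field by $O(h)$ inside the tubes. Gronwall's inequality applies again. ∎

**Definition 1.** The empirical measures of $\varphi$ are $\mu_T=T^{-1}\int_0^T\delta_{\varphi_t}\,dt$. A *limit law* of $\varphi$ is a weak limit of $\mu_{T_j}$ along a sequence $T_j\to\infty$.

By compactness, every such sequence of times has a subsequence with a limit law. Limit laws are shift invariant.

**Definition 2.** A *digital controller* $\pi$ on $[0,H]$ has instants $0=t_0<\dots<t_k=H$. On $[t_j,t_{j+1})$ it applies

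$$u=\pi_j\big((x,r)(t_0),\dots,(x,r)(t_j),\xi\big).$$

The maps $\pi_j$ are arbitrary Borel maps, and $\xi$ is an independent random seed. For a probability measure $\mu$ on $\mathcal E$ and integer $H$, put

$$
\mathcal V_H(\mu)=\inf_\pi\int\sup_{\zeta_0\in\mathcal Z}\mathbb E\,J_H(\pi;\psi,\zeta_0)\,\mu(d\psi),
\qquad
\mathcal V(\mu)=\liminf_{H\to\infty}\frac{\mathcal V_H(\mu)}H .\tag{4}
$$

Each run starts from $x=0$, $\zeta=\zeta_0$ in the environment $\psi$.

The integrand in (4) is universally measurable. The competitor, including its sampling rate, may depend on $\mu$, $\Lambda$, $\mathcal Z$ and $H$. Without internal dynamics the supremum disappears.

We use the following bound for the algorithm Exp4 ([21]; [22, Section 4.2]).

**Proposition 2.** Consider $L$ rounds, $K$ actions and a nonempty set $\mathcal S$ of action sequences. The loss vector $\ell_j\in[0,1]^K$ may depend on earlier choices and on auxiliary randomness, but is fixed before choice $I_j$ is drawn. There is a randomized rule, observing only $\ell_j(I_j)$, such that for every $w\in\mathcal S$,

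$$\mathbb E\sum_j\ell_j(I_j)\le\mathbb E\sum_j\ell_j(w_j)+\sqrt{2LK\ln|\mathcal S|}.$$

## 3. Main results

### 3.1. Sliding mode control design

The sliding mode layer returns the error to the origin between trials. Assumption 1 gives $\frac d{dt}|\eta|\le-\lambda|\eta|+\lambda|s|$ almost everywhere. Hence

$$|\eta(t)|\le\max\Big\{|\eta(0)|,\ \sup_{[0,t]}|s|\Big\}.\tag{5}$$

**Lemma 1.** There is an integer $\tau$, depending only on $(A,B)$, with the following property. For every $x_0$ there is a Lipschitz path $x^\circ=(\eta^\circ,s^\circ)$, linear in $x_0$, such that

$$\dot\eta^\circ=A\eta^\circ+Bs^\circ,\quad x^\circ(0)=x_0,\quad \|x^\circ\|\le\|x_0\|,\quad|\dot s^\circ|\le\|x_0\|,$$

and $x^\circ(t)=0$ for $t\ge\tau$.

*Proof.* By controllability, $W=\int_0^1t(1-t)e^{A(1-t)}BB^\top e^{A^\top(1-t)}dt$ is invertible. The signal

$$s(t)=-t(1-t)B^\top e^{A^\top(1-t)}W^{-1}e^A\eta_1$$

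steers $\eta_1$ to zero in unit time and vanishes at both ends. It satisfies $|s|,|\dot s|\le c|\eta_1|$ for a constant $c$.

Choose an integer $t_1\ge0$ with $ce^{-\lambda t_1}\le1$. Bring $s^\circ$ linearly to zero in unit time, hold it at zero for time $t_1$, and then apply the steering signal. By (5), the claims hold with $\tau=t_1+2$. If $\eta$ is absent, the first segment suffices. ∎

*Recovery of width $\varepsilon$*, started at time $t_0$, uses the path from $x_0=x(t_0)$ and the law

$$
\sigma(t)=s(t)-s^\circ(t-t_0),\qquad u=-\frac{N(r,x)\,\sigma}{\varepsilon-|\sigma|}.\tag{6}
$$

Here $\sigma$ is an integral sliding variable with $\sigma(t_0)=0$.

**Lemma 2.** Let $\|x(t_0)\|+\varepsilon\le b$ and $\zeta(t_0)\in\mathcal Z$. In every environment in $\mathcal E$, recovery has a unique solution for all $t\ge t_0$. It stays in the envelope and satisfies

$$\|x(t)\|<\varepsilon\quad(t\ge t_0+\tau),\qquad q(x)+u^\top Ru\le C\quad(t\ge t_0).\tag{7}$$

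The constant $C\ge\max_{\|x\|\le b}q$ depends only on $\Lambda$ and the known data. In particular, it is independent of $\varepsilon$. On a bounded horizon, the same conclusions hold for the sample-and-hold version with a sufficiently small period, chosen uniformly over $\mathcal E$ and the initial states.

*Proof.* While $|\sigma|<\varepsilon$, inequality (5) applied to $\eta-\eta^\circ$ gives $\|x-x^\circ\|<\varepsilon$. Thus $x$ is in the envelope. Almost everywhere on $\{\sigma\ne0\}$,

$$\frac d{dt}|\sigma|\le\Lambda+b-\frac1\Lambda\,\frac{|\sigma|}{\varepsilon-|\sigma|}.$$

Since $\sigma(t_0)=0$, it follows that $|\sigma|/(\varepsilon-|\sigma|)\le\kappa:=\Lambda(\Lambda+b)$. The solution stays away from the singularity of (6), so it is global and unique.

The law is Lipschitz where this ratio is at most $\kappa+1$. By Proposition 1(c), the sampled loop stays in that region for small periods. In both cases $|u|\le(\kappa+1)\max|N|$, where the maximum is over $|r|\le\Lambda$ and $\|x\|\le b$. This defines $C$. ∎

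**Remark 2.** A good controller on a horizon $H$ may be arbitrarily sensitive to its initial state. Lemma 2 supplies any required accuracy at cost at most $C\tau$, which is negligible as $H\to\infty$.

### 3.2. Optimal control design

A *trial* $a$ consists of an integer horizon $H$, a guard radius $\rho\in(0,b)$, an integer input bound $U$, and a digital controller without a seed. Its maps are continuous and take values in $\{|u|\le U\}$.

An *episode* of $a$ lasts $p=H+\tau$. The trial runs until time $H$, or until $\|x\|=\rho$ if this happens first. Recovery of width $\varepsilon<\min\{\rho,b-\rho\}$ fills the remaining time. An episode that starts with $\|x\|<\varepsilon$ therefore stays in the envelope and ends with $\|x\|<\varepsilon$.

Put $\bar C_a=(C+|R|U^2)p$. For the environment $\psi$ and initial state $(x_0,\zeta_0)$, define

$$
c_a(\psi,x_0,\zeta_0)=
\begin{cases}
J_H+C\tau,&\text{if the trial keeps }\|x\|<\rho\text{ on }[0,H],\\
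\bar C_a,&\text{otherwise.}
\end{cases}\tag{8}
$$

This bounds the cost of the episode. By Proposition 1(b) and induction over the sampling instants, the first case defines an open set. On that set $c_a$ is continuous and at most $\bar C_a$. Hence $c_a$ is upper semicontinuous.

**Remark 3.** A digital controller that knows $\Lambda$ can also run an episode. It tests the guard on a fine grid and uses sampled recovery. The overshoot at the guard vanishes with the mesh, and (8) still bounds the cost.

A trial is *rational* if $\rho$ and its instants are rational, and each of its maps is a polynomial with rational coefficients followed by projection onto $\{|u|\le U\}$. Any countable family that is dense for locally uniform convergence could replace the polynomials, for example suitable neural networks with rational weights.

The *library* is the countable set of finite mixtures $\mathbf a=\sum_i\theta_i\delta_{a_i}$ of rational trials with a common horizon and rational probabilities $\theta_i$. Fix an enumeration of it, and put

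$$\bar c_{\mathbf a}(\psi,x_0)=\max_{\zeta_0\in\mathcal Z}\sum_i\theta_i\,c_{a_i}(\psi,x_0,\zeta_0).$$

Since $\mathcal Z$ is compact, $\bar c_{\mathbf a}$ is bounded and upper semicontinuous.

**Lemma 3.** For every probability measure $\mu$ on $\mathcal E$, every integer $H\ge1$ and every $\delta>0$, the library contains a mixture of horizon $H$ with

$$\int\bar c_{\mathbf a}(\psi,0)\,\mu(d\psi)\le\mathcal V_H(\mu)+C\tau+6\delta.$$

*Proof.* Sampled recovery shows that $\mathcal V_H(\mu)\le CH$. Let $\mathcal P$ be the set of probability measures on $\mathcal E\times\mathcal Z$ with first marginal $\mu$. Throughout the proof, $x_0=0$.

*Step 1: a continuous trial for each $\nu\in\mathcal P$.* Take a controller within $\delta$ of the infimum in (4). By Fubini's theorem, its seed can be fixed so that the resulting controller $\pi$ satisfies

$$\int J_H\,d\nu\le\mathcal V_H(\mu)+\delta .$$

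Let $Y$ be the largest norm of its $k$ input values. The cost is integrable and $R$ is positive definite, so $\int Y^2d\nu<\infty$. Therefore $U^2\nu(Y>U)\to0$. Fix $U$ with $\bar C\,\nu(Y>U)<\delta$, where $\bar C=(C+|R|U^2)p$.

Finite cost also gives $\max_{[0,H]}\|x\|<b$ almost surely. Fix a rational $\rho<b$ with $\bar C\,\nu(\max\|x\|\ge\rho)<\delta$.

Under $\nu$ and $\pi$, the argument of $\pi_j$ has a Borel law on a Euclidean space. By the theorems of Lusin and Tietze, there is a continuous map $\pi_j'$ into $\{|u|\le U\}$ that equals the projection of $\pi_j$ onto this ball, except on a set of probability less than $\delta/(k\bar C)$.

Outside an event of probability less than $3\delta/\bar C$, the run of $\pi$ satisfies $Y\le U$ and $\|x\|<\rho$ and avoids all these exceptional sets. Induction on $j$ shows that the run of $\pi'$ is then exactly the same. The resulting trial $a'$ satisfies

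$$\int c_{a'}\,d\nu\le\mathcal V_H(\mu)+C\tau+4\delta .$$

*Step 2: a rational trial.* Choose rational trials $a_i$ with the same $H,\rho,U$, whose instants converge to those of $a'$ and whose maps converge locally uniformly. By Proposition 1(b) and induction over the instants, their trajectories and input values converge for every $(\psi,\zeta_0)$. Hence $\limsup_i c_{a_i}\le c_{a'}$.

All these functions are bounded by $\bar C$. Fatou's lemma gives a rational trial $a$ with

$$\int c_a\,d\nu\le\mathcal V_H(\mu)+C\tau+5\delta.\tag{9}$$

*Step 3: one mixture for all $\nu$.* The set $\mathcal P$ is convex and weakly compact. The pairing $\sum_i\theta_i\int c_{a_i}d\nu$ is affine in the finite mixture, and affine and upper semicontinuous in $\nu$. Under these conditions the minimax theorem [23] allows the infimum over mixtures and the supremum over $\nu$ to be exchanged.

By (9), some finite mixture has pairing less than $\mathcal V_H(\mu)+C\tau+\frac{11}{2}\delta$ for every $\nu\in\mathcal P$. Its weights can be made rational at a further cost of at most $\delta/2$.

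An upper semicontinuous function on the compact metric space $\mathcal E\times\mathcal Z$ has a Borel maximizer $\zeta_0(\psi)$. Taking $\nu$ to be the law of $(\psi,\zeta_0(\psi))$ proves the lemma. ∎

### 3.3. Design procedure of the universal scheme

Let $\|x(0)\|<b$. The controller works in stages $n=1,2,\dots$. Stage $n$ consists of $n^2$ blocks, each of length $n+\tau$.

*Step 1: candidates.* Set the recovery width to $\varepsilon_n=(b-\|x(0)\|)/(3n)$. One candidate is recovery alone. The others are those of the first $n$ library mixtures whose trials all satisfy $U\le n^{1/10}$ and $\varepsilon_n<\rho<b-\varepsilon_n$.

*Step 2: one block.* Start recovery afresh. If the selected candidate is a mixture with episode length $p$, draw $\vartheta$ uniformly from $[0,p)$. From time $\tau+\vartheta$ in the block, run as many complete episodes as fit, drawing each trial independently from the mixture. Remain in recovery for the rest of the block.

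*Step 3: selection.* The loss of a block is its measured cost divided by $n^{1/4}(n+\tau)$, truncated at 1. Select candidates by Proposition 2, with $\mathcal S$ the set of constant sequences. Restart this rule at each stage.

**Theorem 1.** Let Assumptions 1 and 2 hold, with $\|x(0)\|<b$ and $\zeta(0)\in\mathcal Z$. Suppose the environment and initial state are chosen independently of the controller's random draws.

(i) The closed loop has a unique solution, and $\|x(t)\|<b$ for all $t\ge0$.

(ii) For every fixed environment $\varphi$, the following holds with probability one. Whenever $T_j\to\infty$ and $\mu_{T_j}\to\mu$,

$$\limsup_{j\to\infty}\frac{J_{T_j}}{T_j}\le\mathcal V(\mu).\tag{10}$$

(iii) If $x(0)$ is fixed and $\varphi$ is random with a stationary law $\mu$ on $\mathcal E$, then $\limsup_T\mathbb EJ_T/T\le\mathcal V(\mu)$. If $\mu$ is also ergodic, then $\limsup_TJ_T/T\le\mathcal V(\mu)$ almost surely.

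*Proof.* *Step 1: safety.* Each recovery starts at $x(0)$, at the end of a trial, or at the end of a block. In the last case $\|x\|<b/3$. Thus $\|x\|+\varepsilon_n\le b$ in every case, and Lemma 2 applies. Each block contains finitely many switches, which proves (i).

The running cost in stage $n$ is at most $C+|R|n^{1/5}$. For large $n$ this is at most $n^{1/4}$, so the losses are no longer truncated.

*Step 2: fluctuations.* Fix $\varphi$. Let $X_n$ be the cost of stage $n$, and let $\hat X_n$ be its conditional expectation given the earlier stages. Let $S_n\sim n^4/4$ be the time at which stage $n$ ends.

We have the deterministic bound $X_n=O(n^{13/4})$. Hence $\sum_n\mathbb E(X_n-\hat X_n)^2/S_n^2<\infty$. Martingale convergence and Kronecker's lemma give

$$\frac1{S_n}\sum_{i\le n}(X_i-\hat X_i)\to0\quad\text{almost surely.}\tag{11}$$

This event does not depend on any competitor or limit law.

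*Step 3: comparison with a mixture.* Fix a library mixture $\mathbf a$ and a continuous function $\Gamma>\bar c_{\mathbf a}(\cdot,0)$ on $\mathcal E$. The set where $\bar c_{\mathbf a}(\psi,x_0)<\Gamma(\psi)$ is open and contains the compact set $\mathcal E\times\{0\}$. For large $n$ it therefore contains $\mathcal E\times\{\|x_0\|\le\varepsilon_n\}$. For large $n$, $\mathbf a$ is also a candidate.

Suppose $\mathbf a$ were used in a block of such a stage, starting from the state actually reached. Each trial is drawn independently of the internal state at the start of its episode. An episode starting at time $t$ thus has conditional expected cost at most $\Gamma(\varphi_t)$.

The time outside episodes is at most $\tau+2p$. Averaging over $\vartheta$ and using $\Gamma\ge0$ bounds the expected block cost by

$$\frac1p\int_{\rm block}\Gamma(\varphi_t)\,dt+C(\tau+2p).$$

The draws within a block may be made in advance for every candidate, so Proposition 2 applies. There are at most $n+1$ candidates, and we obtain

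$$
\hat X_n\le\frac1p\int_{S_{n-1}}^{S_n}\Gamma(\varphi_t)\,dt+n^2C(\tau+2p)+n^{1/4}(n+\tau)\sqrt{2n^2(n+1)\ln(n+1)} .
$$

The last two terms are $o(n^3)$. An unfinished stage costs $O(n^{13/4})=o(S_{n-1})$. On the event (11), it follows that

$$J_T\le\frac1p\int_0^T\Gamma(\varphi_t)\,dt+o(T)\tag{12}$$

for every such pair $(\mathbf a,\Gamma)$. The same bound holds for $\mathbb EJ_T$, with an error term uniform over $\varphi\in\mathcal E$ and $\zeta(0)\in\mathcal Z$.

*Step 4: conclusion.* Let $\mu_{T_j}\to\mu$. Given $H$ and $\delta$, take $\mathbf a$ from Lemma 3. A bounded upper semicontinuous function is a decreasing limit of continuous functions. We can therefore choose $\Gamma$ with $\int\Gamma\,d\mu\le\mathcal V_H(\mu)+C\tau+7\delta$. By (12),

$$\limsup_j\frac{J_{T_j}}{T_j}\le\frac{\mathcal V_H(\mu)+C\tau+7\delta}{H+\tau}.$$

The constants $C$ and $\tau$ do not depend on $H$ or $\delta$. Taking the lower limit as $H\to\infty$ proves (ii).

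The first claim of (iii) follows in the same way from the expected form of (12), since $\mathbb E\Gamma(\varphi_t)=\int\Gamma\,d\mu$. In the ergodic case, Birkhoff's theorem gives $\mu_T\to\mu$ almost surely, and (ii) applies. ∎

Theorem 1 implies sublinear policy regret against all contracting feedbacks at once, with no pool specified in advance.

**Corollary 1.** In the setting of Theorem 1(ii), consider a locally Lipschitz feedback $k(r,x)$ with a closed-loop solution $x^k$ in the envelope, of cost $J_T^k$. Suppose there are $\rho<b$ and a function $\gamma(t)\to0$ such that every run of $k$, started at any time $t_0$ from $x=0$ and $\zeta\in\mathcal Z$, satisfies

$$\|x(t)\|\le\rho,\qquad\|x(t)-x^k(t)\|\le\gamma(t-t_0).$$

Then, almost surely, $J_T\le J_T^k+o(T)$ for all such $k$.

*Proof.* Let $\Phi_H(\psi)$ be the cost of $k$ on $[0,H]$ from $x=0$, maximized over $\zeta_0$. By Proposition 1, $\Phi_H$ is continuous on the closure of the shifts of $\varphi$, and $\mathcal V_H(\mu)\le\int\Phi_H\,d\mu$ for every limit law $\mu$.

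The hypothesis gives $\Phi_H(\varphi_t)\le J^k_{t+H}-J^k_t+o(H)$, uniformly in $t$. Averaging over $t$ yields $\mathcal V(\mu)\le\liminf_jJ^k_{T_j}/T_j$ whenever $\mu_{T_j}\to\mu$. Now apply (10) along subsequences. ∎

### 3.4. The attained optimal cost

Consider first the matched-disturbance model without internal dynamics,

$$\dot\eta=A\eta+Bs,\qquad\dot s=f(r,x)+g(r,x)\big(u+d(t)\big).\tag{13}$$

Here $f,g$ are unknown and locally Lipschitz, and $(r,d)$ is a bounded stationary process of unknown law. Put $\bar d(t)=\int_0^td$.

Let $\mathcal W_T$ be the infimum of $\mathbb EJ_T$, from $x(0)=0$, over all inputs that are progressively measurable with respect to $(r,\bar d)$ and an independent seed. This is the classical stochastic optimum, with the model known and the disturbance measured.

**Theorem 2.** Suppose (13) satisfies Assumptions 1 and 2 with a nonrandom $\Lambda$, and let $x(0)=0$. Then $\mathcal W=\lim_T\mathcal W_T/T$ exists, and the universal scheme satisfies

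$$\lim_{T\to\infty}\mathbb EJ_T/T=\mathcal W.$$

If $(r,d)$ is ergodic, then also $\limsup_TJ_T/T\le\mathcal W$ almost surely.

*Proof.* Let $\mu$ be the law of the environment. We first show that $\mathcal V_H(\mu)\le\mathcal W_H$.

*Step 1: step inputs.* Take an admissible input $u$ of finite expected cost, with trajectory $x$. Fix its seed without increasing that cost. On a fine mesh, replace $u$ by its average over the preceding interval. Then approximate each value in $L^2$ by a bounded continuous function of finitely many past values of $(r,\bar d)$.

This gives step inputs $u^i\to u$ in $L^2(dt\times d\mathbb P)$. By Proposition 1(b), along a subsequence their trajectories $x^i$ converge uniformly to $x$, almost surely.

*Step 2: digital implementation.* While the state is in the envelope,

$$\bar d(t)=\int_0^tg^{-1}\,(ds-f\,dt')-\int_0^tu\,dt'.$$

For bounded inputs, Riemann–Stieltjes sums of samples on a grid of mesh $h$ recover this quantity with error $O(h)$. A digital controller that knows $f$ and $g$ can therefore reproduce $u^i$ with a uniformly vanishing error.

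Fix $\rho<b$. Let this controller switch permanently to sampled recovery at the first sample with $\|x\|\ge\rho$. Let $E_i$ be the event $\max_{[0,H]}\|x^i\|<\rho$. On $E_i$ there is no switch for small $h$. Bounded convergence as $h\to0$ gives

$$\mathcal V_H(\mu)\le\mathbb E\int_0^H\big((u^i)^\top Ru^i+1_{E_i}\,q(x^i)\big)dt+CH\,\mathbb P(E_i^c).$$

Let $i\to\infty$ and then $\rho\uparrow b$. Since $\max\|x\|<b$ almost surely, the last term vanishes. Thus $\mathcal V_H(\mu)\le\mathcal W_H$.

*Step 3: conclusion.* The universal scheme is itself admissible for $\mathcal W_T$, and $\mathcal W_T$ is nondecreasing in $T$. By Theorem 1(iii),

$$\limsup_T\frac{\mathcal W_T}T\le\limsup_T\frac{\mathbb EJ_T}T\le\mathcal V(\mu)\le\liminf_T\frac{\mathcal W_T}T\le\liminf_T\frac{\mathbb EJ_T}T .$$

All these quantities are therefore equal. The almost sure bound follows from Theorem 1(iii). ∎

We now return to (2) and compare with a planner who knows the future. Let $\mathcal O_T(\varphi)$ be the infimum of the integral (3) over all $L^2$ inputs and all initial states with $\zeta(0)\in\mathcal Z$, subject to $\|x\|\le b$ on $[0,T]$. Every controller satisfies $J_T\ge\mathcal O_T(\varphi)$.

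**Assumption 3.** Either $\zeta$ is absent, or for $\|x\|\le b$ and $\zeta,\zeta'\in\mathcal Z$,

$$(\zeta-\zeta')^\top\big(Z(t,x,\zeta)-Z(t,x,\zeta')\big)\le-|\zeta-\zeta'|^2/\Lambda .$$

**Theorem 3.** In the setting of Theorem 1(ii), let Assumption 3 hold. Suppose the time-one shift has zero Kolmogorov–Sinai entropy under every limit law of $\varphi$. Then, almost surely,

$$J_T=\mathcal O_T(\varphi)+o(T).\tag{14}$$

The entropy condition holds if, for large $t$, the environment depends on time continuously through finitely many sinusoids.

*Proof.* Assumption 3 defines a closed shift-invariant subset of $\mathcal E$, and we work in this subset.

*Step 1: the planner's cost.* Recovery gives $\mathcal O_H\le CH$. By weak compactness in $L^2$ and Proposition 1(b), the infimum $\mathcal O_H$ is attained and is lower semicontinuous in the environment.

Cut a trajectory into pieces of length $H$ and average over the position of the first cut. This gives $\mathcal O_T(\varphi)\ge H^{-1}\int_0^{T-H}\mathcal O_H(\varphi_t)\,dt$. Hence, if $\mu_{T_j}\to\mu$,

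$$\liminf_j\frac{\mathcal O_{T_j}(\varphi)}{T_j}\ge\sup_H\frac1H\int\mathcal O_H\,d\mu.\tag{15}$$

By (10) and compactness, it suffices to show that $\mathcal V(\mu)$ is at most the right side of (15).

Fix $\delta\in(0,1)$. Steps 2 and 3 find an $H$ such that every $\psi$ has a trial $a$ of horizon $H$ with

$$\max_{\zeta_0}c_a(\psi,0,\zeta_0)<\mathcal O_H(\psi)+\delta H.\tag{16}$$

*Step 2: joining the optimal path.* Below, $C'$ denotes constants depending only on $\Lambda$, $\mathcal Z$ and the known data. Let $(x^*,\zeta^*,u^*)$ attain $\mathcal O_H(\psi)$, so that $\int_0^H|u^*|^2\le C'H$.

Take a small $\gamma>0$. Put $\lambda'=\frac12\min\{\lambda,1/\Lambda\}$ and choose $\Delta\ge1$ with $e^{-\lambda'(\Delta-1)}\le\gamma$. For $H\ge2\Delta/\gamma$, the pigeonhole principle gives a window $[t_*,t_*+\Delta]\subset[0,\gamma H]$ on which $\int|u^*|^2\le C'\Delta/\gamma$.

Let $s^\sharp$ be zero until $t_*$, equal to $(1-\gamma)s^*$ after $t_*+1$, and linear in between. Let $\eta^\sharp,\zeta^\sharp$ be the responses to it from $0$ and $\zeta_0$. By (5), $\|x^\sharp\|\le(1-\gamma)b$.

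The input realizing this path is $u^\sharp=G^{-1}(\dot s^\sharp-F)$, where $|G^{-1}|\le\Lambda|N|$. It is bounded by $C'$ until $t_*+1$. Afterwards, with $e(t)=\gamma+e^{-\lambda'(t-t_*-1)}$, Assumptions 1–3 give

$$\|x^\sharp-x^*\|+|\zeta^\sharp-\zeta^*|\le C'e(t),\qquad|u^\sharp-u^*|\le C'e(t)(1+|u^*|).$$

The cost is at most $C'\gamma H$ before the window, $C'\Delta/\gamma$ within it, and $\mathcal O_H(\psi)+C'\gamma H$ after it. Choose $\gamma$, and then $H$, so that the total plus $C\tau$ is at most $\mathcal O_H(\psi)+\delta H/2$. These choices do not depend on $\psi$ or $\zeta_0$.

*Step 3: tracking the path.* Approximate $s^\sharp$ in $W^{1,2}(0,H)$ by a smooth function that vanishes at $0$. The cost changes arbitrarily little, uniformly in $\zeta_0$. We may therefore assume that $s^\sharp$ is smooth and that $\max\|x^\sharp\|<\rho<b$.

Apply $u=-Nv$, where $v=k\sigma$ and $\sigma=s-s^\sharp$. As in Lemma 2, $v$ is bounded independently of $k$ for large $k$. Let $k\to\infty$ along any convergent sequence of initial internal states. Then $(x,\zeta)\to(x^\sharp,\zeta^\sharp)$ uniformly, and $\dot\sigma\to0$ weakly in $L^2$.

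Write $u^\sharp=-N^\sharp w$, where $\sharp$ denotes evaluation on the limit path. The function $w$ is bounded, and $\dot\sigma=-G^\sharp N^\sharp(v-w)+o(1)$ uniformly. Therefore

$$\frac1\Lambda\int_0^H|v-w|^2dt\le-\frac k2|\sigma(H)|^2+\int_0^Hw^\top\dot\sigma\,dt+o(1).$$

It follows that $u\to u^\sharp$ in $L^2$. By compactness of $\mathcal Z$, the costs converge uniformly in $\zeta_0$. Fix a large $k$ and sample this feedback finely. By Proposition 1(c), the resulting trial satisfies (16).

*Step 4: learning which trial to use.* The function $\max_{\zeta_0}c_a-\mathcal O_H$ is upper semicontinuous in $(\psi,x_0)$. By compactness, there are trials $a_1,\dots,a_K$, a Borel label $\iota(\psi)\in\{1,\dots,K\}$ and $\varepsilon>0$ such that

$$c_{a_{\iota(\psi)}}(\psi,x_0,\zeta_0)\le\mathcal O_H(\psi)+\delta H\qquad(\|x_0\|\le\varepsilon,\ \zeta_0\in\mathcal Z).$$

Decrease $\varepsilon$ so that it is a valid recovery width for all these trials. Put $\bar C=1+\max_i\bar C_{a_i}$.

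Under $\mu$, the sequence $(\iota(\psi_{jp}))_{0\le j<L}$ has Shannon entropy $h_L=o(L)$, because the time-$p$ shift has zero entropy. Let $\mathcal S$ contain the sequences of probability at least $\exp(-\bar C(h_L+1)/\delta)$. Then $\ln|\mathcal S|=o(L)$. By Markov's inequality, the label sequence lies outside $\mathcal S$ with probability at most $\delta/\bar C$.

Consider the digital controller that runs $L$ consecutive episodes as in Remark 3 and selects trials by Proposition 2 with this set $\mathcal S$. It estimates each episode cost to within $\delta$ by a Riemann sum, and divides the estimate by $\bar C$ to obtain the loss.

When the label sequence lies in $\mathcal S$, the regret bound against it holds for every $\zeta_0$. Otherwise the cost is at most $L\bar C$. Since $\mu$ is shift invariant,

$$\mathcal V_{Lp}(\mu)\le L\Big(\int\mathcal O_H\,d\mu+\delta H+3\delta\Big)+\bar C\sqrt{2LK\ln|\mathcal S|}.$$

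Dividing by $Lp$ and letting $L\to\infty$ gives $\mathcal V(\mu)\le H^{-1}\int\mathcal O_H\,d\mu+4\delta$. Since $\delta$ is arbitrary, (14) follows.

Finally, for finitely many sinusoids, every limit law is a factor of a torus translation. It therefore has zero entropy. ∎

### 3.5. Necessity of randomization

Consider the scalar problem

$$\dot s=F(t,s)+u,\qquad s(0)=0,\qquad b=1,\qquad J_T=\int_0^T(s^2+u^2)\,dt.\tag{17}$$

A *deterministic controller* is any rule, in continuous or discrete time, that determines $u$ from the observed history of $s$ and gives a unique closed-loop solution in each environment.

**Theorem 4.** Suppose a deterministic controller keeps (17) in the envelope when $F\equiv1$.

(i) For every integer $K\ge2$, there is an environment satisfying Assumption 2 in which $\liminf_TJ_T/T\ge1$, although $\mathcal V(\mu)\le2/K$ for every limit law $\mu$.

(ii) Suppose also that the controller satisfies (10) when $F\equiv1$. For every $c>0$, there is a bounded disturbance $d$ for the linear plant $\dot s=-cs+u+d(t)$ such that $\liminf_TJ_T/T\ge1$, although $\mathcal V(\mu)\le1/(1+c^2)$ for the unique limit law $\mu$.

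*Proof.* Let $(s_0,u_0)$ be the run for $F\equiv1$. Since $\int_0^Tu_0=s_0(T)-T$, the Cauchy–Schwarz inequality gives

$$\int_0^Tu_0^2\,dt\ge(T-1)^2/T\qquad(T\ge1).\tag{18}$$

The controller produces the same run in every environment with $F(t,s_0(t))=1$ for all $t$.

(i) Put $\delta=1/(5K^2)$ and

$$F(t,s)=\max\{0,\ 1-|s-s_0(t)|/\delta\}.$$

At each time, $F$ is nonzero on at most one of the intervals $I_i=[(4i-1)\delta,(4i+1)\delta]$, $1\le i\le K$. Hence

$$0\le F\le1,\qquad\sum_{i=1}^KF(t,s_i)\le1\quad\text{for all }s_i\in I_i.\tag{19}$$

These inequalities are preserved, for almost every $t$, under shifts and limits. They therefore hold on the support of every limit law.

Choose $i$ uniformly at random and apply $u=-k\sigma$, where $\sigma=s-4i\delta$ and $k=2/\delta$. Then $|s|\le(4K+1)\delta\le1/K$, and $s\in I_i$ after a bounded transient. From $F=\dot\sigma+k\sigma$ we obtain

$$\int_0^Hu^2dt\le k\sigma(0)^2+\int_0^HF^2dt .$$

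By (19), the expected cost is at most $H/K^2+H/K+O(1)$. Sampling finely gives $\mathcal V(\mu)\le2/K$.

(ii) For $F\equiv1$, the input $u=-1$ has average cost 1. Thus (10) and (18) force $T^{-1}\int_0^Ts_0^2\,dt\to0$.

Take $d(t)=1+cs_0(t)$. The run is again $(s_0,u_0)$. The empirical measures converge to the point mass at the environment with drift $1-cs$. In that environment, the constant input $-1/(1+c^2)$ keeps $|s|\le1/2$ and has average cost $1/(1+c^2)$. ∎

## 4. Examples

Both examples use (17) with $F=d(t)$ and are evaluated analytically.

**The cost of cancellation.** Let $d=\cos\omega t$. If a controller achieves $s(t)\to0$, integration by parts gives $\int_0^Tu\cos\omega t\,dt=-T/2+o(T)$. By the Cauchy–Schwarz inequality, its average cost is at least $1/2$.

On the other hand, the pair

$$u=-\frac{\cos\omega t}{1+\omega^2},\qquad s=\frac{\omega\sin\omega t}{1+\omega^2}$$

is feasible and has average cost $1/(2(1+\omega^2))$. By Theorem 3, the universal scheme does at least as well, without knowing that $d$ is periodic. Its advantage over cancellation is a factor of at least $1+\omega^2$.

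**The entropy condition cannot be dropped.** Let $d=\pm\frac12$, with independent fair signs on intervals of length $h$. A uniformly random offset of the grid makes $d$ stationary. For every input,

$$s^2+u^2+\tfrac d{dt}s^2=(s+u)^2+2sd .$$

Condition on the offset. For a nonanticipative input, the state at the start of an interval is independent of the new sign. On that interval, therefore,

$$\mathbb E\int 2sd\,dt\ge \frac{h^2}4-h\,\mathbb E\int|u|\,dt.$$

Summing over intervals gives $\mathcal W\ge h/4-h\sqrt{\mathcal W}$. Hence $\mathcal W\ge(1-o(1))h/4$ as $h\to0$.

A planner can use $y=\frac12e^{-|\cdot|}*d$ and set $u=-y$, $s=-\dot y$. This pair is feasible, since $y-\ddot y=d$ and $|\dot y|\le\frac12$. Its mean running cost is $\mathbb E[yd]\le h/8$.

For small $h$, the planner's cost is thus out of reach of every causal controller. The universal scheme still attains the causal optimum $\mathcal W$, by Theorem 2.

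## 5. Conclusion

Under Assumptions 1 and 2, robustness and optimality of the total input can be achieved together. Relative to the benchmark (4), ignorance of the plant, the disturbance bounds and the disturbance statistics costs nothing in the long run. The sliding mode layer makes this possible by providing resets of arbitrary accuracy at bounded cost. Randomization is necessary if the guarantee is to hold for every fixed disturbance history.

The construction establishes what is achievable, but it is not an efficient flight controller. It enumerates a library and has no proved convergence rate. It needs exact measurement of $x$, and its input bound grows slowly, as $O(t^{1/40})$. Efficient versions for structured plants, measurement noise and actuator limits are left open.
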